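# On the Hidden Strength of KL Regularization in Group-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) balances a reward against a KL penalty and is usually run with AdamW. According to the objective, multiplying the reward by $\phi$ weakens the penalty by the same factor. We ask whether training behaves this way. For tasks with one correct answer per prompt, we study the long-run probability of a wrong answer and show that: (i) for smooth policy classes with a margin, it is at least of order $1/\log\phi$ once the KL coefficient $\beta$ exceeds an explicit multiple of Adam's numerical constant $\epsilon$; (ii) for a binary decision, this rate and threshold are sharp, and the ratio $\beta/\epsilon$ selects one of three phases, with errors ranging from $e^{-\Theta(\phi)}$ to $\Theta(1/\log\phi)$; and (iii) in that model, an explicit logarithmic floor holds at every finite reward scale, uniformly as $\epsilon\to0$. The strength of the penalty is therefore governed by a constant that does not appear in the objective.

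## 1 Introduction

Group-based methods train a language model by comparing several answers to the same prompt (Shao et al., 2024; Liu et al., 2025a,b). Many of them add a KL penalty toward a reference policy, with coefficient $\beta$. If the reward has scale $\phi$, the stationary points of the objective depend only on $\beta/\phi$.

Fontana et al. (2026) examined how these objectives interact with AdamW. They showed that the reward scale cancels when $\beta=0$ and $\epsilon$ is negligible, and that momentum keeps the parameters moving after the gradient vanishes. For $\beta>0$, they observed that the invariance is lost, because scaling changes the weight of the reward relative to the penalty. This raises a quantitative question: *how much accuracy does a larger reward buy against a fixed KL penalty?*

We answer it for the sampled algorithm, with momentum, bias correction and a fixed learning rate. For a binary decision, the objective prescribes an error of order $1/\phi$ or $e^{-\Theta(\phi)}$, depending on the KL estimator. AdamW attains the prescribed exponent exactly when $\beta/\epsilon$ is at most a threshold determined by the momentum overshoot. Above a second threshold, which is very close to the first for small learning rates, the error is $\Theta(1/\log\phi)$. The logarithmic lower bound extends to multiple prompts, autoregressive answers and shared parameters.

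## 2 Related Work

Mroueh (2025) and Rad et al. (2026) characterize the success probability of KL-regularized GRPO through exact policy updates or mean-field dynamics. Tang and Munos (2025) identify the gradients produced by common KL estimators. These results describe the balance at the level of the objective, whereas ours concern the balance that the optimizer reaches.

That Adam underweights rare large gradients relative to frequent small ones is due to Reddi et al. (2018). Dereich et al. (2025) and Kim (2026) study related effects of asymmetric noise and second-moment memory, and Savarese et al. (2021) study the role of $\epsilon$ in convergence. Decugis et al. (2026) show that sign-like updates move the logits of unsampled tokens.

The closest result is by Kar (2026), who computes the biased fixed point of a rare token under cross-entropy. That analysis assumes periodic arrivals, no momentum, $\epsilon=0$ and a probability that is frozen within each period. It also remarks that a positive $\epsilon$ suppresses the bias. We make none of these simplifications, and our rare events are generated by the policy being trained. To our knowledge, the logarithmic law in the reward scale and the phase transition in $\beta/\epsilon$ are new.

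Our proofs adapt two standard ideas: absorbing momentum into an auxiliary iterate (e.g., Chen et al., 2019), and the Cramér–Lundberg exponent of a random walk (Asmussen, 2003).

## 3 Problem Formulation

**Task.** The set of prompts and the vocabulary are finite, and answers have bounded length. Each prompt $x$ has exactly one correct answer $y^x$, with reward 1. All other answers have reward 0. The policies $\pi_\theta$ and $\pi_{\rm ref}$ give every token positive probability.

Each step draws $B/G$ independent uniform prompts and $G\ge2$ answers for each, and performs one update. Importance ratios then equal one and clipping is inactive, so the gradient is

$$
g=\frac1B\sum_{i=1}^B\alpha(|o_i|)\sum_{l=1}^{|o_i|}\Big[\phi A_i-\beta\,w\Big(\frac{\pi_\theta}{\pi_{\rm ref}}\Big)\Big]\nabla\log\pi_\theta. \tag{1}
$$

Here $\beta>0$, the probabilities refer to token $l$ of answer $o_i$, and $\alpha(n)$ is $1$ or $1/n$. The advantage $A_i$ is the group-centered reward, optionally divided by the group's standard deviation, with $0/0=0$. Without that division, $\phi$ is the reward scale. With it, $\phi$ scales the standardized advantage.

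We cover both KL terms listed by Fontana et al. (2026). The estimator $\mathcal D_{KL}=\frac{\pi_{\rm ref}}{\pi_\theta}-\log\frac{\pi_{\rm ref}}{\pi_\theta}-1$ gives $w(u)=1-1/u$. Its importance-weighted version $I\cdot\mathcal D_{KL}$, used in GRPO v3.2, gives $w(u)=\log u$.

**Optimizer.** Start from a fixed $\theta_0$ and $m_0=v_0=0$, and let $g_t$ be sampled at $\theta_{t-1}$. Coordinatewise,

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\theta_t&=\theta_{t-1}+\xi\,\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon},
\end{aligned}\tag{2}
$$

with $\xi,\epsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. We set weight decay to zero. A positive decay confines $\theta_t$ to a bounded set independent of $\phi$, which already keeps the error above a constant.

After a large isolated gradient, successive steps shrink by the factor $\rho=\beta_1/\sqrt{\beta_2}$ (Fontana et al., 2026, Appendix D). The total displacement, overshoot included, is therefore asymptotically

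$$
K=\frac{\xi(1-\beta_1)}{(1-\rho)\sqrt{1-\beta_2}}. \tag{3}
$$

**Long-run error.** Let $\delta(\theta)$ be the probability of a wrong answer to a uniform prompt. We write $\mathcal E(\phi)$ for a limit point of $\frac1n\sum_{t<n}\mathbb E\,\delta(\theta_t)$ as $n\to\infty$. All statements hold for every choice of limit point. When $\phi\to\infty$, all other parameters stay fixed.

## 4 A Logarithmic Error Floor

On a batch with no wrong answer, the advantages vanish and only the penalty acts. To describe its direction, define

$$
\delta_{x,l}(\theta)=1-\pi_\theta(y^x_l\mid x,y^x_{<l}),\qquad \chi_{x,l}=w\big(1/\pi_{\rm ref}(y^x_l\mid x,y^x_{<l})\big)>0,
$$

$$
D(\theta)=\mathbb E_x\Big[\alpha(|y^x|)\sum_l\chi_{x,l}\,\delta_{x,l}(\theta)\Big].
$$

The weighted token error $D$ is within constant factors of $\delta$. We assume $\inf_\theta\delta=0$, since otherwise a floor is automatic. Taking limits as $\delta(\theta)\to0$, set

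$$
\chi=\liminf\frac D\delta,\qquad \gamma=\liminf\|\nabla\log D\|_2,\qquad \Gamma=\limsup\|\nabla\log D\|_1 .
$$

We call the policy class *regular* if the token log-probabilities have uniformly bounded gradients and Hessians, and the margin $\gamma$ is positive. Every log-linear class with $\inf\delta=0$ is regular (Appendix B.1). This includes tabular policies and training of the output layer.

> **Proposition 1.** Consider a regular policy class trained with Eqs. 1–2, and define
> $$\beta_+=\epsilon\,\frac{B\,(e^{\Gamma K}-1)}{\xi\chi\gamma^2}.$$
> If $\beta>\beta_+$, then
> $$\liminf_{\phi\to\infty}\ \mathcal E(\phi)\log\phi\ \ge\ \frac{1-\sqrt{\beta_2}}{B}\Big(1-\frac{\beta_+}{\beta}\Big).$$

The proof is in Appendix B. Intuitively, it tracks $1/D$, which plays the role of the odds of a correct answer. Wrong answers arrive at a rate proportional to $D$, and each multiplies the odds by a bounded factor, however large the reward is. The average gain per step is thus bounded independently of $\phi$.

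On the remaining batches, the KL gradient has size about $\beta D$. Once the second moment has decayed, Adam divides this gradient by $\epsilon$, and the odds lose an amount proportional to $\beta/\epsilon$ per step. If this loss exceeds the gain, the second moment must be large during a positive fraction of training. A wrong answer keeps it large for only $O(\log\phi)$ steps, so wrong answers must recur that often.

## 5 Effects of the Ratio $\beta/\epsilon$

We now determine the full picture in the *binary model*, which has one prompt, one token, two possible answers and $B=G$. The correct answer has probability $p=1/(1+e^{-\theta})$ and reference probability $p_{\rm ref}$. Here $\gamma=\Gamma=1$ and $\chi=w(1/p_{\rm ref})$.

**Phase Transition.** Let $\phi a_1$ be the reward gradient of a group with one wrong answer. For centered advantages, $a_1=(G-1)/G^2$. Define

$$
L=\log\phi\quad\text{for }\mathcal D_{KL},\qquad L=Ga_1\phi/\beta\quad\text{for }I\cdot\mathcal D_{KL}.
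$$

Every zero of the expected gradient has error $\Theta(e^{-L})$ (Appendix C.1). This is the error that the objective prescribes.

> **Proposition 2.** In the binary model, let
> $$\beta_-=\epsilon\,\frac{GK}{\xi\chi},\qquad \beta_+=\epsilon\,\frac{G(e^K-1)}{\xi\chi}.$$
> As $\phi\to\infty$:
>
> 1. If $\beta\le\beta_-$, then $\mathcal E(\phi)=e^{-(1+o(1))L}$.
> 2. If $\beta_-<\beta\le\beta_+$, then $\mathcal E(\phi)=e^{-(1-\kappa+o(1))L}$, where $\kappa\in(0,1]$ solves $\dfrac{e^{\kappa K}-1}{\kappa K}=\dfrac\beta{\beta_-}$.
> 3. If $\beta>\beta_+$, then $\mathcal E(\phi)=\Theta(1/\log\phi)$.

| | $\mathcal D_{KL}$ | $I\cdot\mathcal D_{KL}$ |
|---|---|---|
| Objective | $\Theta(1/\phi)$ | $\Theta(e^{-Ga_1\phi/\beta})$ |
| $\beta\le\beta_-$ | $\phi^{-1+o(1)}$ | $e^{-(1+o(1))Ga_1\phi/\beta}$ |
| $\beta_-<\beta\le\beta_+$ | $\phi^{-1+\kappa+o(1)}$ | $e^{-(1-\kappa+o(1))Ga_1\phi/\beta}$ |
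| $\beta>\beta_+$ | $\Theta(1/\log\phi)$ | $\Theta(1/\log\phi)$ |

*Table 1: Error prescribed by the objective and long-run error of AdamW in the binary model.*

The proof is in Appendix C. The result shows that neither the rate nor the threshold of Proposition 1 can be improved in general. It also gives an exact design rule for this model: training attains the exponent of its objective if and only if $\epsilon\ge\beta\xi\chi/(GK)$.

The threshold $\beta_-$ does not depend on the learning rate, and $\beta_+/\beta_-\to1$ as $\xi\to0$. For example, take $(\beta_1,\beta_2)=(0.9,0.95)$, $G=8$, $p_{\rm ref}=1/2$ and $\mathcal D_{KL}$. Then $\beta_-\approx93\epsilon$, which is about $10^{-6}$ for $\epsilon=10^{-8}$ and about $10^{-3}$ for $\epsilon=10^{-5}$. With $\xi=10^{-3}$, the two thresholds differ by about $0.3\%$.

**Finite Reward Scales.** The preceding results send $\phi\to\infty$ at fixed $\epsilon$. The next bound shows that the floor does not depend on this order of limits.

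> **Proposition 3.** In the binary model, use $I\cdot\mathcal D_{KL}$, centered advantages and $p_{\rm ref}=1/2$. Define
> $$H=\frac{12}{(1-\rho)\sqrt{1-\beta_2}},\qquad Y=\frac{GH(1+\phi/\beta)}{4(1-\sqrt{\beta_2})}.$$
> If $K\le\frac14\sqrt{1-\rho^2}$ and $0<\epsilon\le\beta/(GH)$, then for every $\phi>0$,
> $$\mathcal E(\phi)\ge\frac{1-\sqrt{\beta_2}}{4G\,[H+\log(1+Y)]}.$$

The proof, which does not optimize constants, is in Appendix D. With $\beta_1,\beta_2,G$ as above, take $\phi=1$, $\beta=10^{-3}$, $\epsilon=10^{-8}$ and $\xi\le10^{-2}$. The objective prescribes an error of about $e^{-875}$, while the long-run error of AdamW exceeds $10^{-6}$.

## 6 Conclusion

We quantified how a KL penalty breaks the reward-scale invariance of AdamW in group-based training. When $\beta/\epsilon$ is large, scaling the reward improves the long-run error at most logarithmically. In the binary model, we found the exact thresholds at which the exponent prescribed by the objective is lost, and expressed them through the momentum overshoot. A KL coefficient should therefore be chosen and reported together with $\epsilon$.

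## Limitations

Our results concern nearly solved tasks with one correct answer per prompt. Several correct answers, or unsolved prompts that share parameters, can keep the second moment from decaying and are not covered. Regularity need not hold for a fully trained deep network, and the matching upper bounds are proved only in the binary model. We assume a constant learning rate, one update per batch and no gradient-norm clipping. We do not bound the time needed to reach the long-run regime, and we report no experiments.

## References

- S. Asmussen. 2003. *Applied Probability and Queues*, 2nd edition. Springer.
- X. Chen, S. Liu, R. Sun, and M. Hong. 2019. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*.
- J. Decugis, S. O'Brien, F. Bach, G. Synnaeve, and T. Cohen. 2026. Don't let gains FADE: Breaking down policy gradient weights in RL. arXiv:2607.01490.
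- S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. 2025. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675.
- A. Fontana, M. Simoni, G. Rossolini, A. Saracino, and P. Mori. 2026. On the hidden objective biases of group-based reinforcement learning. arXiv preprint.
- S. Kar. 2026. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535.
- J. Kim. 2026. Second-moment memory in coordinatewise Adam. arXiv:2608.15824.
- A. Liu et al. 2025a. DeepSeek-V3.2: Pushing the frontier of open large language models. arXiv:2512.02556.
- Z. Liu et al. 2025b. Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783.
- Y. Mroueh. 2025. Reinforcement learning with verifiable rewards: GRPO's effective loss, dynamics, and success amplification. arXiv:2503.06639.
- A. Rad, K. Filom, D. Keivan, P. Mohajerin Esfahani, and E. Kamalinejad. 2026. Rate or fate? RLV$^\varepsilon$R: Reinforcement learning with verifiable noisy rewards. arXiv:2601.04411.
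- S. J. Reddi, S. Kale, and S. Kumar. 2018. On the convergence of Adam and beyond. *ICLR*.
- P. Savarese, D. McAllester, S. Babu, and M. Maire. 2021. Domain-independent dominance of adaptive methods. *CVPR*.
- Z. Shao et al. 2024. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
- Y. Tang and R. Munos. 2025. On a few pitfalls in KL divergence gradient estimation for RL. arXiv:2506.09477.

## A Overshoot and Memory of Adam

### A.1 Conventions

Write $\delta_t=\delta(\theta_t)$, and let $\mathbb E_t$ condition on the first $t$ steps. Unmarked norms are maximum norms. The positive constants $c,C$, and those in $O(\cdot)$, do not depend on $t$ or $\phi$. Outside Appendix D we take $\phi\ge1$, although Propositions 4 and 5 hold for all $\phi>0$.

For a process with bounded means, $\langle X\rangle$ denotes the limit of $\frac1n\sum_{t<n}\mathbb EX_t$ along a free ultrafilter, chosen so that $\langle\delta\rangle=\mathcal E:=\mathcal E(\phi)$. This average is linear, monotone and invariant under time shifts.

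Expanding the moments and applying Cauchy–Schwarz gives

$$
|m_t|\le\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\rho^2)}}\sqrt{v_t}. \tag{4}
$$

The step in Eq. 2 equals $\xi m_t/(\sqrt{v_t}+\epsilon)$ times a factor in $[\sqrt{1-\beta_2^t},\,1/(1-\beta_1^t)]$. Hence all steps are bounded by $C$, and

$$
\theta_t-\theta_{t-1}=\frac{\xi m_t}{\sqrt{v_t}+\epsilon}+e_t,\qquad\|e_t\|\le C\beta_2^{t/2}.
$$

We will use the following balance principle. If $Z_t\ge0$, $Z_0$ is constant and $q_t$ is uniformly bounded, then

$$
\mathbb EZ_{t+1}\le(1+C\beta_2^{t/2})\,\mathbb E[Z_t+q_t]\ \text{ for all }t\quad\Longrightarrow\quad\langle q\rangle\ge0. \tag{5}
$$

Indeed, the hypothesis first gives $\mathbb EZ_t=O(t+1)$. Summing it then gives $0\le\mathbb EZ_n\le C+\sum_{t<n}\mathbb Eq_t$.

### A.2 Absorbing the overshoot

For $r\ge0$, define

$$
P(r)=(1-\beta_1)\sum_{k\ge0}\frac{\beta_1^k}{\beta_2^{k/2}r+\epsilon}.
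$$

Termwise estimates show that $P$ is decreasing and that

$$
\frac1{r+\epsilon}\le P(r)\le\frac1\epsilon,\qquad |P'|\le\frac1{\epsilon^2},\qquad P(\sqrt{\beta_2}\,r)\le\frac{P(r)}{\sqrt{\beta_2}},\qquad rP(r)\uparrow\frac{1-\beta_1}{1-\rho}\ \ (r\to\infty). \tag{6}
$$

Coordinatewise, set

$$
\sigma_t=\sqrt{\beta_2v_t},\qquad d_t=\frac{\xi\beta_1}{1-\beta_1}m_tP(\sigma_t),\qquad z_t=\theta_t+d_t .
$$

Up to bias correction, $z_t$ is the point where Adam would stop if all later gradients were zero.

> **Proposition 4.** We have $z_{t+1}=z_t+J_{t+1}+e_{t+1}$, where, coordinatewise and with $g=g_{t+1}$,
> $$J_{t+1}=\xi gP(\sqrt{v_{t+1}})-d_t\Big(1-\frac{P(\sqrt{v_{t+1}})}{P(\sigma_t)}\Big). \tag{7}$$
>
> (a) The two terms have absolute value at most $K$ and $|d_t|$, respectively, and $|d_t|\le K\rho/\sqrt{1-\rho^2}$.
>
> (b) $J_{t+1}=\xi gP(\sigma_t)+O(g^2)$, and $|J_{t+1}|\le C\min(1,|g|)$.
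>
> (c) $|d_{t+1}|\le\rho|d_t|+C\min(1,|g|)$.

*Proof.* By the definition of $P$,

$$
\frac{\xi m_{t+1}}{\sqrt{v_{t+1}}+\epsilon}+d_{t+1}=\frac{\xi m_{t+1}}{1-\beta_1}P(\sqrt{v_{t+1}}).
$$

Substituting the recursion for $m_{t+1}$ and subtracting $d_t$ gives Eq. 7. Since $v_{t+1}=\sigma_t^2+(1-\beta_2)g^2$, part (a) follows from Eqs. 4 and 6.

For (b), the bound on $P'$ gives

$$
0\le P(\sigma_t)-P(\sqrt{v_{t+1}})\le\epsilon^{-2}\min(|g|,\ g^2/\sigma_t).
$$

Use the first bound on the first term of Eq. 7. On the second term, use the second bound and $|m_t|\le C\sigma_t$; that term vanishes if $\sigma_t=0$. This proves the expansion, and together with (a) it proves the bound on $|J_{t+1}|$.

For (c), expand $m_{t+1}$ in $d_{t+1}$. By Eq. 6, $P(\sigma_{t+1})\le P(\sigma_t)/\sqrt{\beta_2}$ and $|g|P(\sigma_{t+1})\le C\min(1,|g|)$. ∎

### A.3 Memory of the second moment

Call a batch *clean* if all its answers are correct. Given the past, batch $t+1$ fails to be clean with probability at most $B\delta_t$. Let $R_t=\|\sqrt{v_t}\|$.

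> **Proposition 5.** Suppose that $\mathbb E_t[\|g_{t+1}\|;\text{clean}]\le C_1\delta_t$ and $\mathbb E_t\|g_{t+1}\|\le C_2$ for all $t$. For any $\tau>0$, the process $u_t=R_t/(R_t+\tau)$ satisfies
> $$(1-\sqrt{\beta_2})\langle u\rangle\le\frac{C_1\mathcal E}\tau+B\mathcal E\log\Big(1+\frac{C_2}{\tau B\mathcal E}\Big),$$
> where the right side is $0$ if $\mathcal E=0$.

*Proof.* We have $R_{t+1}\le\sqrt{\beta_2}R_t+\|g_{t+1}\|$. Therefore

$$
\log\frac{\tau+R_{t+1}}{\tau+R_t}\le\log\big(1-(1-\sqrt{\beta_2})u_t\big)+\log\Big(1+\frac{\|g_{t+1}\|}\tau\Big).
$$

The partial sums of the left side are nonnegative because $R_0=0$. Using $\log(1-x)\le-x$, we obtain

$$
(1-\sqrt{\beta_2})\langle u\rangle\le\langle\log(1+\|g\|/\tau)\rangle.
$$

Given the past, clean batches contribute at most $C_1\delta_t/\tau$ to the right side. If the other batches have probability $q$, Jensen's inequality bounds their contribution by $q\log(1+C_2/(\tau q))$. This function of $q$ is increasing and concave. Substituting $q\le B\delta_t$ and applying Jensen's inequality to the average completes the proof. ∎

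## B Derivation of the Logarithmic Floor

### B.1 Log-linear policies are regular

Suppose the logit of token $a$ in context $h$ is $\theta\cdot F(h,a)$ plus a fixed offset. The gradients and Hessians of the log-probabilities are then bounded.

Since $\inf\delta=0$, there are a unit vector $n$ and a constant $\gamma_0>0$ such that $n\cdot(F(h,y^x_l)-F(h,a))\ge\gamma_0$ for all $h=(x,y^x_{<l})$ and $a\ne y^x_l$. To find $n$, normalize any $\theta$ with sufficiently small error. Differentiating the softmax gives

$$
n\cdot\nabla\delta_{x,l}\le-\gamma_0\,\delta_{x,l}(1-\delta_{x,l}).
$$

Summing with the weights in $D$ and letting $\delta\to0$ yields $\gamma\ge\gamma_0$.

### B.2 Gradient estimates

Each $\delta_{x,l}$ is a sum of probabilities of wrong tokens. By regularity, its gradient and Hessian are $O(\delta_{x,l})$. Thus $f=-\log D$ has bounded gradient and Hessian. Also $\delta_{x,l}\le C\delta$, because there are finitely many prompts.

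Suppose $\delta_t$ is below a sufficiently small constant. On a clean batch, the token $(x,l)$ contributes

$$
-\beta\,w(\pi_\theta/\pi_{\rm ref})\nabla\log\pi_\theta=\beta\chi_{x,l}\nabla\delta_{x,l}+O(\delta_t^2)
$$

to the inner sum of Eq. 1. Given its prompts, the batch is clean with probability $1-O(\delta_t)$. Hence

$$
\|g_{t+1}\|\le C\delta_t\ \text{ on clean batches},\qquad\mathbb E_t[g_{t+1};\text{clean}]=\beta\nabla D(\theta_t)+O(\delta_t^2). \tag{8}
$$

For both estimators and in every context, $\sum_a\pi_\theta(a)\,|w(\pi_\theta(a)/\pi_{\rm ref}(a))|\le C$. The KL part of Eq. 1 therefore has bounded expected norm for all $\theta$. Combining this with Eq. 8, we obtain at every state

$$
\mathbb E_t\|g_{t+1}\|\le C\phi,\qquad\mathbb E_t[\|g_{t+1}\|;\text{clean}]\le C\delta_t,\qquad\mathbb E_t\min(1,\|g_{t+1}\|)\le C\delta_t. \tag{9}
$$

Set $\zeta_t=\delta_t+\|d_t\|$ and $u_t=R_t/(R_t+\epsilon)$. Propositions 4(c) and 5 give

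$$
\langle\zeta\rangle\le C\mathcal E,\qquad(1-\sqrt{\beta_2})\langle u\rangle\le B\mathcal E\log\phi+C\mathcal E\log(2/\mathcal E). \tag{10}
$$

By Eq. 6, $\epsilon P(\sigma_t)\ge1-u_t$ in every coordinate.

### B.3 Proof of Proposition 1

Define

$$
Z_t=e^{f(z_t)},\qquad Q_t=\mathbb E_t\big[e^{f(z_t+J_{t+1})}-e^{f(z_t)}\big].
$$

Since $f$ is Lipschitz and $d_t$ is bounded, we have $Z_tD(\theta_t)=1+O(\|d_t\|)$ and $Z_t\le C/\delta_t$. Proposition 4(b) and Eq. 9 then give $|Q_t|\le C$. We next estimate $Q_t$ as $\zeta_t\to0$, uniformly in $t$ and $\phi$.

**Case 1: Clean batches.** By Proposition 4(b) and Eq. 8, $J_{t+1}=\xi P(\sigma_t)g_{t+1}+O(\delta_t^2)$. Moreover, $\nabla f(z_t)=\nabla f(\theta_t)+O(\|d_t\|)$ and $\nabla D=-D\nabla f$. A Taylor expansion shows that these batches contribute

$$
-\xi\beta\sum_jP(\sigma_{t,j})\,(\partial_jf(\theta_t))^2+O(\zeta_t)\ \le\ -\frac{\xi\beta\gamma^2}\epsilon(1-u_t)+o(1).
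$$

**Case 2: Other batches.** These have probability at most $B\delta_t$, and $\|J_{t+1}\|\le K+\|d_t\|$. On the segment from $z_t$ to $z_t+J_{t+1}$ the error is $O(\delta_t)$, so $\|\nabla f\|_1\le\Gamma+o(1)$ there. Their contribution is at most

$$
\frac B\chi(e^{\Gamma K}-1)+o(1)=\frac{\xi\beta_+\gamma^2}\epsilon+o(1).
$$

**Balance.** Together with $|Q_t|\le C$, the two cases give

$$
Q_t\le\frac{\xi\gamma^2}\epsilon\big[\beta_+-\beta(1-u_t)\big]+\psi(\zeta_t),
$$

where $\psi\ge0$ is bounded, nondecreasing, independent of $\phi$, and tends to $0$ at $0$. The term $e_{t+1}$ changes $Z_{t+1}$ by a factor of at most $1+C\beta_2^{t/2}$. Hence Eq. 5 gives $\langle Q\rangle\ge0$, and so

$$
\langle u\rangle\ge1-\beta_+/\beta-C\langle\psi(\zeta)\rangle .
$$

It suffices to consider sequences $\phi\to\infty$ along which $\mathcal E\log\phi$ is bounded. Along such a sequence $\mathcal E\to0$. The first part of Eq. 10 and Markov's inequality give $\langle\psi(\zeta)\rangle\to0$. The second part then gives

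$$
B\mathcal E\log\phi\ge(1-\sqrt{\beta_2})(1-\beta_+/\beta)-o(1).\qquad∎
$$

## C Derivation of the Phase Transition

Throughout this appendix $\phi$ is large, and $o(\cdot)$ refers to $\phi\to\infty$.

### C.1 The gradient in the binary model

Let $N\sim\mathrm{Bin}(G,\delta)$ count the wrong answers, where $\delta=1-p$. With $\delta_{\rm ref}=1-p_{\rm ref}$, Eq. 1 becomes

$$
g=\phi a_N-\beta\Big[\Big(1-\frac NG\Big)h_0+\frac NGh_1\Big],\qquad h_0=\delta\,w\Big(\frac p{p_{\rm ref}}\Big),\quad h_1=-p\,w\Big(\frac\delta{\delta_{\rm ref}}\Big).
$$

For centered advantages $a_n=n(G-n)/G^2$, and for standardized ones $a_n\propto\sqrt{n(G-n)}$. In both cases $a_0=a_G=0$, and $0<a_n\le na_1$ for $0<n<G$.

Both $h_0$ and $h_1$ have the sign of $\theta-\theta_{\rm ref}$, where $\theta_{\rm ref}$ is the reference logit. On any half-line $\theta\ge-C$,

$$
h_0=\chi\delta+O(\delta^2),\qquad h_1=\begin{cases}\delta_{\rm ref}\,e^\theta+O(1)&\text{for }\mathcal D_{KL},\\ \theta+O(1)&\text{for }I\cdot\mathcal D_{KL}.\end{cases} \tag{11}
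$$

Consequently, every sampled gradient is nonnegative when $\theta\le\theta_{\rm ref}$, and nonpositive when $\theta\ge L+C_0$ for a suitable constant $C_0$.

**Zeros of the expected gradient.** The expected gradient is $\phi\,\mathbb Ea_N-\beta(ph_0+\delta h_1)$, which is positive for $\theta\le\theta_{\rm ref}$. For larger $\theta$, the ratio $\mathbb Ea_N/\delta$ is at least $c$ and equals $Ga_1+O(\delta)$. At a zero, we first get $h_1\ge c\phi$, which forces $\delta=O(1/\phi)$. It follows that $\beta h_1=Ga_1\phi+O(1)$, and Eq. 11 gives $\theta=L+O(1)$.

**Range of the iterates.** An excursion above $L+C_0$ begins with a bounded step, at some time $T$. Until it ends, all further gradients are nonpositive, so

$$
m_{T+k}\le\beta_1^k|m_T|,\qquad\sqrt{v_{T+k}}\ge\beta_2^{k/2}\sqrt{v_T}.
$$

By Eq. 4, the remaining upward steps sum to at most $C\sum_k\rho^k$. The symmetric argument applies below $\min(\theta_0,\theta_{\rm ref})$. Thus, for all $t$,

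$$
-C\le\theta_t\le L+C,\qquad|g_t|\le C\phi,\qquad\sqrt{v_t}\le C\phi. \tag{12}
$$

### C.2 Low logits are negligible

> **Proposition 6.** For every fixed $M>0$, $\langle\mathbf 1\{\theta\le M\}\rangle=o(\mathcal E)$.

*Proof.* Call step $t$ *mixed* if $0<N_t<G$, and *low* if it is mixed and $\theta_{t-1}\le M$. By Eq. 12, the conditional probability of a mixed step lies between $c\delta_{t-1}$ and $G\delta_{t-1}$.

Fix $n$, take $\phi$ large in terms of $M$ and $n$, and let $T$ be a low step. Steps are bounded, so on the window $[T,T+n]$ the KL part of every gradient is $O_{M,n}(1)$. On this window, mixed gradients are at least $c\phi$, the others are $O_{M,n}(1)$, and $c\phi\beta_2^{n/2}\le\sqrt v\le C\phi$.

For $j\le n$, expand each numerator in $\theta_{T+j}-\theta_T$ in terms of $m_T$ and the later gradients.

- The terms containing $m_T$ have total absolute value at most $C$, by Eq. 4.
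- The gradients of non-mixed steps contribute $O_{M,n}(1/\phi)$ in total.
- A mixed gradient $g_t$ contributes only nonnegative terms. It contributes at least $c$ at its own step, and at most $C$ overall because $\sqrt{v_{t+k}}\ge\beta_2^{k/2}\sqrt{1-\beta_2}\,g_t$.

Let $S_j$ count the mixed steps in $(T,T+j]$. With constants independent of $n$, we obtain

$$
cS_j-C\le\theta_{T+j}\le M+C+CS_j\qquad(0\le j\le n).
$$

By the left inequality, the window contains at most $C_M$ low steps, where $C_M$ does not depend on $n$.

Now fix an integer $k$. By the right inequality, while $S_j<k$ the next step is mixed with probability at least some $q=q(M,k)>0$. Conditionally on the history up to $T$,

$$
k\ge\mathbb E\min(S_n,k)\ge qn\Pr(S_n<k).
$$

Choosing $n\ge2k/q$ gives $\mathbb ES_n\ge k/2$.

Cover the low steps by disjoint windows, starting each at the first low step not yet covered. The starting points are stopping times. Each window has at most $C_M$ low steps and, in conditional expectation, at least $k/2$ mixed steps. The frequency of low steps is therefore at most $2C_MG\mathcal E/k$. It is also at least $c_M\langle\mathbf 1\{\theta\le M\}\rangle$ for some $c_M>0$. Since $k$ is arbitrary, the claim follows. ∎

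Fix $s\in[0,1)$ and set $W_t=e^{(s-1)z_t}$. By Eq. 12, $c\delta_t\le W_t\le C$. Proposition 6 gives

$$
\langle W\delta\rangle\le e^{-M}\langle W\rangle+C\langle\mathbf 1\{\theta\le M\}\rangle\le(e^{-M}+o(1))\langle W\rangle
$$

for every $M$. Proposition 4 also gives

$$
W_{t+1}|d_{t+1}|\le\rho W_t|d_t|+CW_t\big(\min(1,|g_{t+1}|)+\beta_2^{t/2}\big).
$$

Averaging and using Eq. 9 yields $\langle W|d|\rangle\le C\langle W\delta\rangle$. We conclude that

$$
\langle W\zeta\rangle=o(\langle W\rangle). \tag{13}
$$

### C.3 Balance equations

Let $\tilde g_t$ be the gradient at $\theta_t$ when $N=1$, and define

$$
k_t=\xi\tilde g_t\,P\Big(\sqrt{\sigma_t^2+(1-\beta_2)\tilde g_t^2}\Big),\qquad\nu=\frac{\xi\beta\chi}\epsilon .
$$

We have $|k_t|\le K$. By Proposition 4 and Eq. 11, there are three possibilities for the next step.

- $N=0$ has probability $1-O(\delta_t)$, and $J_{t+1}=-\nu\epsilon P(\sigma_t)\delta_t+O(\delta_t^2)$.
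- $N=1$ has probability $G\delta_t+O(\delta_t^2)$, and $J_{t+1}=k_t+O(|d_t|)$.
- $N\ge2$ has probability $O(\delta_t^2)$, and $J_{t+1}=O(1)$.

For fixed $\phi$, the process $z_t$ is bounded and $e_t$ is summable. The increments of $e^{sz_t}$ and of $z_t$ therefore have average zero, and $e_t$ does not affect these averages. Since $\delta_te^{z_t}=1+O(\zeta_t)$, we obtain

$$
\big\langle W\,[\,G(e^{sk}-1)-s\nu\epsilon P(\sigma)+O(\zeta)\,]\big\rangle=0\qquad(0<s<1), \tag{14}
$$

$$
\big\langle W\,[\,Gk-\nu\epsilon P(\sigma)+O(\zeta)\,]\big\rangle=0\qquad(s=0). \tag{15}
$$

Both brackets are bounded by $C$ in absolute value.

Fix $\eta\in(0,1)$. When $\theta_t\le(1-\eta)L$, Eq. 11 gives $\tilde g_t\ge c_\eta\phi$. At these states, Eqs. 6 and 12 give, uniformly and with $k_*>0$ independent of $\phi$,

$$
k_t\ge k_*,\qquad k_t=K-o(1)\ \text{ if }\sigma_t\le\sqrt\phi,\qquad\epsilon P(\sigma_t)=o(1)\ \text{ if }\sigma_t>\sqrt\phi. \tag{16}
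$$

### C.4 Proof of Proposition 2

Set $\kappa=0$ when $\beta\le\beta_-$, and define

$$
\Lambda(s)=G(e^{sK}-1)-s\nu=sGK\Big(\frac{e^{sK}-1}{sK}-\frac\beta{\beta_-}\Big).
$$

For $\beta\le\beta_+$, this function is negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$.

**Case 1: Lower bound for $\beta\le\beta_+$.** Eq. 12 gives $\mathcal E\ge ce^{-L}$, which settles the case $\kappa=0$. Substituting this bound into Eq. 10 also gives $\langle u+\zeta\rangle\le CL\mathcal E$.

If $\kappa>0$, take $0<s<\kappa$. The bracket in Eq. 14 is at most $\Lambda(s)+C(u_t+\zeta_t)$. Since $ce^{-(1-s)L}\le W_t\le C$,

$$
c\,|\Lambda(s)|\,e^{-(1-s)L}\le|\Lambda(s)|\langle W\rangle\le C\langle u+\zeta\rangle\le CL\mathcal E .
$$

Since $s$ can be arbitrarily close to $\kappa$, we get $\mathcal E\ge e^{-(1-\kappa+o(1))L}$.

**Case 2: Upper bound for $\beta\le\beta_+$.** If $\kappa=1$, the bound $\mathcal E\le1$ suffices. Otherwise take $\kappa<s<1$, and set

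$$
c_*=\tfrac12\min\big(\Lambda(s),\,G(e^{sk_*}-1)\big)>0.
$$

By Eq. 16, the bracket in Eq. 14 is at least $c_*-C\zeta_t$ whenever $\theta_t\le(1-\eta)L$. At all other states, $W_t\le Ce^{-(1-s)(1-\eta)L}$. Using Eq. 13,

$$
(c_*-o(1))\langle W\rangle\le Ce^{-(1-s)(1-\eta)L}.
$$

We have $\mathcal E\le C\langle W\rangle$, and $s-\kappa$ and $\eta$ can be arbitrarily small. Hence $\mathcal E\le e^{-(1-\kappa+o(1))L}$. This proves parts 1 and 2.

**Case 3: $\beta>\beta_+$.** The lower bound is Proposition 1. For the upper bound, take $s=0$ and $\eta=1/2$, so that $W_t$ is within constant factors of $\delta_t$. Eqs. 13, 15 and 16 give

$$
(Gk_*-o(1))\langle W\rangle\le C\big\langle\delta\,\mathbf 1\{\sigma\le\sqrt\phi,\ \theta\le L/2\}\big\rangle+Ce^{-L/2}.
$$

The average on the right is at most a constant times the frequency of batches with $N=1$ drawn at states with $\sigma\le\sqrt\phi$ and $\theta\le L/2$. Such a batch raises $\sqrt v$ to at least $c\phi$, so $\sigma$ exceeds $\sqrt\phi$ for the next $c\log\phi$ steps. The frequency is therefore at most $C/\log\phi$. Since $e^{-L/2}=O(\phi^{-1/2})$, we conclude that $\mathcal E\le C/\log\phi$. ∎

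## D The Floor at Finite Reward Scales

This appendix proves Proposition 3. Set

$$
\tau=\frac\beta{GH}\ge\epsilon,\qquad u_t=\frac{\sqrt{v_t}}{\sqrt{v_t}+\tau},\qquad x=\frac{G\mathcal E}{1-\sqrt{\beta_2}}.
$$

Suppose for contradiction that $x<1/(4[H+\log(1+Y)])$. Since $H\ge12$, we have $G\mathcal E\le x\le1/48$.

### D.1 The second moment is often small

Here $h_0=\delta\log(2p)$ and $p|h_0|+\delta|h_1|=p\delta|\theta|\le1/4$. Also $a_N\le1/4$ and $p|\log(2p)|\le1$. Proposition 5 therefore applies with $C_1=\beta$ and $C_2=(\phi+\beta)/4$, and gives

$$
\langle u\rangle\le xH+x\log(1+Y/x)\le x[H+\log(1+Y)]+x\log\frac1x\le\frac14+\frac{\log48}{48}<\frac13. \tag{17}
$$

### D.2 The odds cannot balance

Keep only the positive part $d_t^+$ of the overshoot, and let $Z_t=e^{\theta_t+d_t^+}$. The hypothesis on $K$ and Proposition 4(a) give $K\le1/4$ and $d_t^+\le1/4$. Apart from $e_{t+1}$, the increment of $\log Z_t$ is

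$$
\Delta=\frac{\xi m_{t+1}}{\sqrt{v_{t+1}}+\epsilon}+d_{t+1}^+-d_t^+ .
$$

We claim that $\Delta\le K$ always, and that

$$
g_{t+1}\le0\quad\Longrightarrow\quad\Delta\le-y,\qquad y:=\frac{\xi(1-\beta_1)|g_{t+1}|}{\sqrt{v_{t+1}}+\epsilon}\le K. \tag{18}
$$

If $m_{t+1}\ge0$, Eq. 7 gives $\Delta\le\xi g_{t+1}P(\sqrt{v_{t+1}})$, and both claims follow from Eq. 6. If $m_{t+1}<0$, then $d_{t+1}^+=0$ and $\Delta\le0$. In that case Eq. 18 follows by expanding $m_{t+1}$ and using $\xi\beta_1m_t/(\sqrt{v_{t+1}}+\epsilon)\le d_t^+$.

**Gains.** When $\theta_t\ge0$, a positive gradient requires a wrong answer. When $\theta_t<0$, we have $e^{\theta_t}\le1$. In both cases $e^{\theta_t}\Pr_t(g_{t+1}>0)\le G$. Positive gradients thus contribute at most

$$
Ge^{1/4}(e^K-1)\le\tfrac32GK
$$

to $\mathbb E_t[Z_t(e^\Delta-1)]$. By Eq. 18, all other contributions are nonpositive.

**Losses.** Let $\mathcal A_t$ be the event that $\delta_t\le1/4$ and batch $t+1$ is clean. On this event $g_{t+1}<0$ and $Z_t|g_{t+1}|\ge\beta p\log(2p)\ge0.3\beta$. Since $y\le1/4$, we also have $1-e^{-y}\ge7y/8$. Using $\epsilon\le\tau$,

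$$
Z_t(1-e^\Delta)\ge\frac{\xi(1-\beta_1)\beta}{4(\sqrt{v_{t+1}}+\tau)}=3GK(1-u_{t+1})\qquad\text{on }\mathcal A_t.
$$

The complement of $\mathcal A_t$ has frequency at most $(G+4)\mathcal E\le3G\mathcal E\le1/16$. Eqs. 5 and 17 now give

$$
0\le\frac32GK-3GK\Big(1-\frac13-\frac1{16}\Big)=-\frac5{16}GK,
$$

a contradiction. ∎
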